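# Optimizing the Noise in High Dimension: the Exact Error of Noise-Contrastive Estimation and its Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-Contrastive Estimation (NCE) fits an energy-based model by classifying data against noise. Known results on the best noise fix the number $d$ of parameters and let the budget $T$ of observations grow. We treat the regime $d/T\to\kappa>0$. We first compute the limiting error exactly, for any exponential family whose sufficient statistics are sub-exponential with concentrated quadratic forms, and any noise whose log-ratio to the data has bounded fourth moments. Neither Gaussianity nor independence of coordinates is assumed. We then optimize over the noise. The smallest squared error solves two scalar equations and is approached by a noise that barely overlaps the data. Its advantage is a form of superefficiency. Once the error is corrected for shrinkage, the data distribution at a 50% proportion is the unique optimal noise whenever $T/d$ exceeds a constant. It ceases to be optimal near the minimal budget $T=2d$.

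## 1 Introduction

Many self-supervised methods learn by telling observations apart from artificial points. NCE (Gutmann and Hyvärinen, 2012) is the instance in which the quality of such a task has a precise meaning: the classifier estimates a statistical model, and tasks can be ranked by estimation error.

Chehab, Gramfort and Hyvärinen (2023) used this ranking to test the belief that the noise should imitate the data. In limiting cases, they found that it is better to reweight the data by the size of the Fisher score. They also observed that the optimal design is the same for every budget.

These conclusions rest on the classical asymptotic variance, which requires far more observations than parameters. When the two are comparable, each training point moves the classifier appreciably toward its own label, and the classical formula fails. Exact results for high-dimensional classification do not fill the gap. They require structured inputs and labels, whereas an optimization over the noise must allow one class to be an essentially arbitrary reweighting of the other.

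We prove an exact formula at that level of generality and minimize it. The main findings are as follows.

- NCE has a sharp minimal budget, which is at least $2d$. It equals $2d$ for balanced classes whose sufficient statistics have equal means.
- The squared error is minimized by making the task extremely easy. The gain over $p_n=p_d$ tends to $4$ for large budgets and is unbounded near the minimal one.
- If rescaling the estimation error is not rewarded, then $p_n=p_d$ with balanced classes is exactly optimal for all large $T/d$, but not for $T/d$ close to $2$.

Section 2 sets up the problem. Section 3 gives the error for a general noise, Section 4 optimizes it, and Section 5 gives examples. Section 6 covers limitations and related work. All proofs are in the appendices.

## 2 Background on Noise-Contrastive Estimation

### 2.1 The Classification Task

Consider an unnormalized exponential family
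$$p(x;\theta,c)=p_0(x)\exp(\theta^\top\psi(x)-c),\qquad\theta\in\mathbb R^d,$$
containing the data density $p_d=p(\cdot;\theta^*,c^*)$. Its Fisher information $J=\mathrm{Cov}_d\,\psi$ is assumed invertible, and $s=J^{-1/2}(\psi-\mathbb E_d\psi)$ is the whitened score.

We draw independently $T_d$ points from $p_d$, labelled $y=1$, and $T_n=\nu T_d$ points from a noise $p_n$, labelled $y=-1$. The budget is $T=T_d+T_n$. The optimal classifier is $F^*=\log(p_d/\nu p_n)$. The model classifier can be written $F^*+w_0+\delta^\top s$, where $\delta=J^{1/2}(\theta-\theta^*)$ and $w_0$ is free. NCE therefore minimizes, over $w=(w_0,\delta)$,
$$L(w)=\frac1T\sum_{i=1}^T\ell(m_i+a_i^\top w),\qquad m=yF^*(x),\quad a=y\,(1,s(x)),\tag{1}$$
where $\ell(t)=\log(1+e^{-t})$.

Below, $(x,y)$ is a generic labelled point with $P(y=1)=\omega:=T_d/T$, and $Z$ is an independent standard Gaussian. We write $\sigma$ for the sigmoid, $t_\pm=\max(\pm t,0)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm.

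### 2.2 High-Dimensional Models and Noise Distributions

We take a sequence of problems with $T\to\infty$ and $d/T\to\kappa\in(0,\infty)$. Throughout, the models satisfy two conditions.

**(A1)** For a constant $K$ and all unit vectors $e$, $\ \mathbb E_d\exp(|e^\top s|/K)\le2$.

**(A2)** For every $\epsilon>0$, $\ \sup_{\|B\|_{\rm op}\le1}P_d\big(|s^\top Bs-\operatorname{tr}B|>\epsilon d\big)\to0$.

Condition (A2) is the usual hypothesis for the Marchenko–Pastur law without independence (Bai and Zhou, 2008; Yaskov, 2016).

A *design* is a sequence of pairs $(p_n,\nu)$. It is *admissible* if $\log\nu$ is bounded and $\log(p_d/p_n)$ has bounded fourth moments under both $p_d$ and $p_n$. These bounds may be arbitrarily large, and nothing else is required of $p_n$. We measure how easy the task is by
$$\mathcal D=\mathbb E\tanh^2(F^*/2)=\frac1{1+\nu}\int\frac{(p_d-\nu p_n)^2}{p_d+\nu p_n}.$$
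This vanishes only for $p_n=p_d$ and $\nu=1$. When $\nu=1$ it is the harmonic divergence used by Chehab et al. (2023).

### 2.3 Measuring the Estimation Error

**Squared error.** Our first criterion is
$$\mathrm{Err}=|\hat\delta|^2=(\hat\theta-\theta^*)^\top J(\hat\theta-\theta^*),$$
with $\mathrm{Err}=\infty$ if (1) has no minimizer. For the energy parameters, this is the quadratic form behind the non-parametric error of Chehab et al. (2023). It is their parametric error when $J=I$.

**Calibrated error.** As in that work, the noise may depend on $p_d$. It could then lower the error merely by pulling the estimator toward $\theta^*$. To detect this, define
$$\alpha=\frac1d\sum_{i:\,y_i=1}s(x_i)^\top\hat\delta,\qquad\mathrm{Cal}=\frac{\mathrm{Err}}{\alpha^2}.$$
For an estimator whose mean can be differentiated under the integral, $\mathbb E\alpha=d^{-1}\operatorname{tr}\,\partial_\theta\mathbb E_\theta\hat\theta$ at $\theta^*$, with the noise held fixed. Thus $\alpha$ measures how far the estimator follows a change in the truth, and it has mean one for unbiased estimators. Rescaling $\hat\theta-\theta^*$ leaves $\mathrm{Cal}$ unchanged. This ratio is the quantity that the Cramér–Rao inequality controls for biased estimators.

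## 3 Theoretical Results for a General Noise Distribution

Define
$$\kappa_c=\min_{b\in\mathbb R^{d+1}}\mathbb E\,(a^\top b+Z)_-^2 .$$
For $b=(b_0,b_s)\in\mathbb R\times\mathbb R^d$ and $\tau,\gamma>0$, let $u\in(0,1)$ be the random variable determined by
$$u=\sigma(-m-\zeta),\qquad\zeta=a^\top b+\tau Z+\gamma u,\tag{2}$$
and put $h=u(1-u)$. Consider the equations
$$\mathbb E[ua]=0,\qquad\mathbb E\frac{\gamma h}{1+\gamma h}=\kappa,\qquad\gamma^2\,\mathbb Eu^2=\kappa\tau^2.\tag{3}$$
Both $\kappa_c$ and these equations depend on $d$ through the law of $(m,a)$.

**Theorem 1 (Exact error and minimal budget).** *Take any admissible design.*

*(a) If $\kappa\ge\limsup\kappa_c$, then $\mathrm{Err}\to\infty$ in probability.*

*(b) If $\kappa<\liminf\kappa_c$, then for large $d$ the equations (3) have a unique solution. It stays bounded, with $\tau$ and $\gamma$ bounded away from zero. The NCE estimator exists and is unique with probability tending to one, and*
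$$\mathrm{Err}=|b_s|^2+\tau^2+o_P(1),\qquad\alpha=\frac{\gamma\,\mathbb Eu}{2\kappa}+o_P(1).$$

The proof is in Appendix A. The variable $u$ describes the probability that the trained classifier gives to the wrong label at a training point. The three terms of $\zeta$ are a bias, a fluctuation caused by the other points, and the pull of the point itself. The bias $a^\top b$ can be far from Gaussian. The fluctuation is Gaussian because it is a martingale over the observations, whose conditional variance is a quadratic form that (A2) makes deterministic.

The convex function defining $\kappa_c$ equals $1/2$ at $b=0$, where its gradient is a nonzero multiple of $\mathbb Ea$. Hence $\kappa_c\le1/2$, with equality exactly when $\nu=1$ and $\mathbb E_n\psi=\mathbb E_d\psi$. Matching moments with balanced classes therefore minimizes the required budget.

For $p_n=p_d$ and $\nu=1$, symmetry and uniqueness force $b=0$, and (3) no longer depends on the model. We denote the resulting limits of $\mathrm{Err}$ and $\mathrm{Cal}$ by $\tau_0^2(\kappa)$ and $\mathcal C_0(\kappa)$.

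## 4 Theoretical Results for the Optimal Noise

From now on $0<\kappa<1/2$.

### 4.1 Minimizing the Squared Error

Suppose $p_d$ has no atoms. For $A>0$, Lyapunov's convexity theorem provides a set $\Omega$ with $P_d(\Omega)=\sigma(-A)$ and $\mathbb E_d[s\mathbf 1_\Omega]=0$. We call
$$p_n^A=p_d\,\big(e^{A}\mathbf 1_\Omega+e^{-A}\mathbf 1_{\Omega^c}\big),\qquad\nu=1,\tag{4}$$
the *easy design*. It has $\mathcal D=\tanh^2(A/2)$, so data and noise become disjoint as $A\to\infty$.

For $\mu\in\mathbb R$ and $t>0$, define $v>0$ by $v+\log v=\mu-tZ$, and consider
$$\mathbb E\frac v{1+v}=\kappa,\qquad\mathbb Ev^2=\kappa t^2.\tag{5}$$

**Theorem 2 (Optimal noise, squared error).** *The equations (5) have a unique solution $(\mu_*,t_*)$.*

*(a) Every admissible design satisfies $\mathrm{Err}\ge t_*^2-o_P(1)$.*

*(b) For the easy design with $A$ large, $\mathrm{Err}$ converges in probability. Its limit tends to $t_*^2$ as $A\to\infty$.*

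*(c) As $\kappa\to0$, $t_*^2\sim\kappa$ and $\tau_0^2\sim4\kappa$. As $\kappa\to1/2$, $\tau_0^2/t_*^2\to\infty$.*

The proof is in Appendices B–D. The theorem solves the joint optimization over noise and proportion at every ratio $T/d>2$.

The classical variance of the easy design diverges with $A$, because only a fraction $\sigma(-A)$ of the points is misclassified by $F^*$. In high dimension the classifier memorizes those points at negligible cost. The estimator that remains is superefficient: for small $\kappa$ and large $A$, it has $\alpha\approx1/2$. It follows only half of a change in the true parameter, which accounts for the factor $4$. Squared error at $\theta^*$ is therefore an unsafe criterion for designing a high-dimensional task.

### 4.2 Minimizing the Calibrated Error

**Theorem 3 (Optimal noise, calibrated error).** *Consider admissible designs with $\kappa<\liminf\kappa_c$.*

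*(a) Every such design satisfies $\mathrm{Cal}\ge\frac{4\kappa}{1-\kappa}-o_P(1)$. Moreover, $\mathcal C_0(\kappa)=\frac{4\kappa}{1-\kappa}\,(1+O(\kappa^3))$ as $\kappa\to0$.*

*(b) There are $\kappa_0,c>0$, depending only on $K$, such that for $\kappa\le\kappa_0$ every such design satisfies*
$$\mathrm{Cal}\ \ge\ \mathcal C_0(\kappa)\,\big(1+c\min(\mathcal D,\kappa^3)\big)-o_P(1).$$
*Thus $p_n=p_d$ with $\nu=1$ is optimal, and every optimal design has $\mathcal D\to0$.*

*(c) There is a universal $\kappa_1<1/2$ such that, for each $\kappa\in(\kappa_1,1/2)$, the easy design with $A$ large enough has limiting calibrated error strictly below $\mathcal C_0(\kappa)$.*

The proof is in Appendices C and D. In (b), $\kappa_0$ does not depend on the design, so the comparison includes arbitrarily easy tasks. Parts (b) and (c) together show that the optimal noise depends on the budget. The advantage in (c) is small: as $\kappa\to1/2$, both $\mathcal C_0$ and the best calibrated error tend to $2\pi$.

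## 5 Examples: Gaussian Mean, Variance and Correlation

The three toy models of Chehab et al. (2023) have the following versions on $\mathbb R^D$. Here $z$ is the standardized observation, and $s$ is given up to a rotation.

| Unknown parameter | Whitened score $s$ | Minimal budget |
|---|---|---|
| Mean | $(z_j)$ | $2D$ |
| Variances | $\big((z_j^2-1)/\sqrt2\big)$ | $2D$ |
| Precision matrix | $\big((z_j^2-1)/\sqrt2\big)$ and $(z_jz_k)_{j<k}$ | $D(D+1)$ |

All three satisfy (A1), since Gaussian polynomials of degree at most two are sub-exponential. Condition (A2) follows from independence in the first two cases. In the third it follows from Bryson, Vershynin and Zhao (2021), the $D$ diagonal terms being negligible. The assumptions also hold whenever $s$ is log-concave (Pajor and Pastur, 2009).

For the mean, the easy design is explicit: take $\Omega=\{|z_1|>r\}$ with $r$ large. The noise then differs from the data only by placing one coordinate in its tails.

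## 6 Discussion

### 6.1 Scope of the Results

**Relation to the fixed-dimensional optimum.** Under (A2), $|s|/\sqrt d\to1$, so reweighting the data by the score norm has a vanishing effect. This suggests that $p_n=p_d$ is optimal if $T\to\infty$ first and $d\to\infty$ afterwards. At a fixed ratio $T/d$, the suggestion is wrong for the squared error. It is exactly right for the calibrated error when that ratio is large.

**What remains open.** We do not compute $\kappa_0$, and we do not identify the calibrated optimum above it. We treat only the logistic loss and exponential families. Models whose score norm does not concentrate are not covered, nor are noises whose overlap with the data vanishes as $d$ grows.

### 6.2 Further Related Work

**NCE.** Pihlaja et al. (2010) and Uehara et al. (2018) optimize the classical variance. Lee et al. (2022) show that it can be exponential in the dimension. Ryu, Shah and Wornell (2024) give finite-sample upper bounds for exponential families, and Micaletto (2026) gives finite-sample bounds for normalizing constants. We know of no earlier exact error or optimal noise for $d\propto T$.

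**High-dimensional logistic regression.** The threshold $2d$ is due to Cover (1965), and Wagner and Welzl (2001) proved a finite-sample form of its extremality. For Gaussian inputs, equations and thresholds of the type in Theorem 1 are due to Sur, Chen and Candès (2019), Sur and Candès (2019), and Candès and Sur (2020). Universality theorems rely on a central limit theorem for projections of the inputs (Hu and Lu, 2023; Montanari and Saeed, 2022). Non-Gaussian corrections are known for particular structures (Mai and Liao, 2025; Wen et al., 2025). Theorem 1 assumes no such limit theorem or structure, and the labels may depend on all of $x$.

**Proof techniques.** We combine leave-one-out analysis (El Karoui, 2018) with a martingale decomposition familiar from random matrix theory (Bai, Miao and Pan, 2007). We also use self-concordance (Bach, 2010), the small-ball method (Koltchinskii and Mendelson, 2015), and a convex program of the kind studied by Bellec and Koriyama (2023).

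**Hard and easy examples.** Sorscher et al. (2022) found that data pruning should keep hard examples when data are plentiful and easy ones when they are scarce. Theorem 3 exhibits a similar switch for the noise.

## 7 Conclusion

We determined the error of NCE when the budget is proportional to the number of parameters, for a broad class of models and noises. The squared error has an explicit optimum, approached by an easy task through shrinkage. After calibration, the hardest task is the unique optimum once the budget is a large enough multiple of the dimension. This gives the practice of matching the noise to the data an exact justification, and shows that the justification depends on the budget.

## References

- Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
- Bai, Miao, Pan (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.*
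- Bai, Zhou (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica.*
- Bellec, Koriyama (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint.
- Boucheron, Lugosi, Massart (2013). *Concentration Inequalities.*
- Bryson, Vershynin, Zhao (2021). Marchenko–Pastur law with relaxed independence conditions. *Random Matrices Theory Appl.*
- Candès, Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*
- Chehab, Gramfort, Hyvärinen (2023). Optimizing the noise in self-supervised learning: from importance sampling to noise-contrastive estimation. arXiv:2301.09696.
- Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
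- El Karoui (2018). On the impact of predictor geometry on the performance of high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields.*
- Gutmann, Hyvärinen (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *JMLR.*
- Hall, Heyde (1980). *Martingale Limit Theory and Its Application.*
- Hu, Lu (2023). Universality laws for high-dimensional learning with random features. *IEEE Trans. Inform. Theory.*
- Koltchinskii, Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration. *IMRN.*
- Lee, Pabbaraju, Sevekari, Risteski (2022). Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189.
- Mai, Liao (2025). The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR.*
- Micaletto (2026). Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.
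- Montanari, Saeed (2022). Universality of empirical risk minimization. *COLT.*
- Pajor, Pastur (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.*
- Pihlaja, Gutmann, Hyvärinen (2010). A family of computationally efficient and simple estimators for unnormalized statistical models. *UAI.*
- Ryu, Shah, Wornell (2024). A unified view on learning unnormalized distributions via noise-contrastive estimation. arXiv:2409.18209.
- Sorscher, Geirhos, Shekhar, Ganguli, Morcos (2022). Beyond neural scaling laws. *NeurIPS.*
- Sur, Candès (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS.*
- Sur, Chen, Candès (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields.*
- Uehara, Matsuda, Komaki (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.
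- Wagner, Welzl (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.*
- Wen, Hu, Lu, Fan, Misiakiewicz (2025). When does Gaussian equivalence fail and how to fix it. Preprint.
- Yaskov (2016). Necessary and sufficient conditions for the Marchenko–Pastur theorem. *Electron. Commun. Probab.*

## Appendix A. Computing the Error: Proof of Theorem 1

Constants in this appendix may depend on the design but not on $T$. Observations are exchangeable within each class, so estimates for an index $i$ are uniform in $i$.

We use symmetrization, contraction, bounded differences, and the Efron–Stein inequality $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$, where $G_i$ does not depend on observation $i$ (Boucheron et al., 2013). We also use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1): if the summed conditional variances tend to a constant in probability and the summed fourth moments tend to zero, the limit is Gaussian with that variance.

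### A.1 Preliminary estimates

Let $U(\gamma,t)$ solve $U=\sigma(-t-\gamma U)$, so that $u=U(\gamma,m+a^\top b+\tau Z)$. With $h=U(1-U)$, we have $\partial_tU=-h/(1+\gamma h)$ and $\partial_\gamma U=U\partial_tU$. Each derivative of $U$ is therefore bounded for bounded $\gamma\ge0$. Gaussian integration by parts gives
$$\mathbb E[uZ]=-\tau\,\mathbb E\frac h{1+\gamma h}.\tag{6}$$

In each class,
$$\mathbb E(e^\top a)^4\le C|e|^4,\qquad\sup_{\|B\|_{\rm op}\le1}\mathbb E|a^\top Ba-\operatorname{tr}B|=o(T).\tag{7}$$
For the data, the first bound follows from (A1). For the noise, put $\Lambda=\log(p_n/p_d)$. Then $\mathbb E_n\exp(|e^\top s|/K-\Lambda)\le2$ for unit $e$, and $\mathbb E_n\Lambda^4\le C$, which gives the same bound. In particular $\mathbb E|a|^4\le CT^2$. The inequality $P_n(E)\le e^NP_d(E)+P_n(\Lambda>N)$ transfers (A2) to the noise. The intercept contributes $O_P(1)$ to the quadratic form, and uniform integrability gives the second bound.

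We also need
$$\|(a^\top b+\tau Z)_-\|\ge\|(a^\top b)_-\|\ge c|b|.\tag{8}$$
The first inequality is Jensen's. Given $x$, each label has probability at least $\sigma(-|F^*|)$, so
$$\|(a^\top b)_-\|^2\ge\omega\,\mathbb E_d\big[\sigma(-|F^*|)(b_0+b_s^\top s)^2\big].$$
Now $\mathbb E_d(b_0+b_s^\top s)^2=|b|^2$. By (7) and Cauchy–Schwarz, the event $|F^*|>N$ carries at most half of this when $N$ is a large constant. This proves (8).

### A.2 The penalized estimator

Fix $\lambda\in(0,1]$. In this subsection constants may depend on $\lambda$, and $\hat w=(\hat w_0,\hat\delta)$ minimizes $L(w)+\lambda|w|^2/2$. Let $H$ be the Hessian there, and set
$$\hat\gamma=\frac{\operatorname{tr}H^{-1}}T,\qquad S=\frac1T\sum_{y_i=1}s_i^\top\hat\delta,$$
$$b=\mathbb E\hat w,\qquad\tau^2=\mathbb E|\hat w-b|^2,\qquad\gamma=\mathbb E\hat\gamma .$$

**Lemma 1.** *The quantities $|b|,\tau,\gamma,1/\tau,1/\gamma$ are bounded. With $u$ as in (2),*
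$$\mathbb E[ua]=\lambda b+o(1),\quad\mathbb E\frac{\gamma h}{1+\gamma h}=\kappa-\lambda\gamma+o(1),\quad\gamma^2\mathbb Eu^2=\kappa\tau^2+o(1),\tag{9}$$
*the first in Euclidean norm. Up to $o_P(1)$, we have $|\hat w|^2=|b|^2+\tau^2$, $|\hat\delta|^2=|b_s|^2+\tau^2$ and $S=\gamma\,\mathbb E[u\mathbf 1_{y=1}]$.*

*Proof.*

**1. Deleting one observation.** Let $L_i$ be the penalized loss without its $i$-th term. Let $\hat w^{(i)}$ be its minimizer, $H_i$ its Hessian there, and $\hat\gamma_i=\operatorname{tr}H_i^{-1}/T$. Comparison with $w=0$ bounds $|\hat w|$ and $|\hat w^{(i)}|$ in $L^4$. Also $\hat\gamma,\hat\gamma_i\le C$. Put $u_i=\sigma(-m_i-a_i^\top\hat w)$ and
$$\Delta_i=\hat w-\hat w^{(i)},\qquad\tilde\Delta_i=\frac{u_i}TH_i^{-1}a_i,\qquad R_i=\Delta_i-\tilde\Delta_i .$$
Since $\nabla L_i(\hat w)=u_ia_i/T$, both $\Delta_i$ and $\tilde\Delta_i$ have norm at most $|a_i|/(\lambda T)$.

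For $j\ne i$, let $\rho_j=(a_j^\top\tilde\Delta_i)^2$. Using $u_i\le1$, conditioning on all observations but $i$, and applying (7) gives $\mathbb E\sum_j\rho_j^2\le C/T$. We may thus assume $\max_j\rho_j\le1/4$. Let $k_j$ be the value of $\ell''$ for observation $j$ at $\hat w^{(i)}+\tilde\Delta_i$. Because $|\ell'''|\le\ell''$, Taylor's formula gives
$$\nabla L_i(\hat w^{(i)}+\tilde\Delta_i)=\nabla L_i(\hat w)+\frac1T\sum_{j\ne i}r_ja_j,\qquad|r_j|\le k_j\rho_j .$$
The same property implies $(\ell'(t+z)-\ell'(t))z\ge\ell''(t)z^2/(1+|z|)$. Take the inner product of the display with $R_i$, and write $z_j=a_j^\top R_i$. Then
$$\lambda|R_i|^2\le\frac1T\sum_{j\ne i}k_j\Big(\rho_j|z_j|-\frac{z_j^2}{1+|z_j|}\Big)\le\frac1T\sum_{j\ne i}\rho_j^2,$$
so $|R_i|=O_P(1/T)$.

Since $\max_j|a_j|=O_P(T^{3/4})$, it follows that $\max_{j\ne i}|a_j^\top\Delta_i|=o_P(1)$. Put $h_i=u_i(1-u_i)$. As $\log\ell''$ is 1-Lipschitz, the matrix $\check H_i=H-h_ia_ia_i^\top/T$ lies between $(1\pm o_P(1))H_i$. A rank-one update changes the trace of the inverse by at most $1/\lambda$. Together with (7), this yields
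$$\hat\gamma=\hat\gamma_i+o_P(1),\quad q_i:=\frac{a_i^\top\check H_i^{-1}a_i}T=\hat\gamma_i+o_P(1),\quad a_i^\top\Delta_i=\hat\gamma_iu_i+o_P(1).\tag{10}$$
In particular $u_i=U(\hat\gamma_i,m_i+a_i^\top\hat w^{(i)})+o_P(1)$. Note also that $a_i^\top\Delta_i$ and $a_i^\top\hat w$ are bounded in $L^2$.

**2. Concentration.** Let $g$ be a vector depending only on the observations other than $i$, with $\mathbb E|g|^4\le C$. By (7), $\mathbb E(g^\top\tilde\Delta_i)^2\le C/T^2$. The variable $\sqrt T|g||R_i|$ tends to zero in probability. It is at most $C|g||a_i|/\sqrt T$, which is bounded in $L^4$ by independence. Hence
$$\mathbb E(g^\top\Delta_i)^2=o(1/T),\qquad\mathbb E|R_i|^2=o(1/T),\qquad\mathbb E|\Delta_i|^4\le C/T^2 .$$
Efron–Stein now gives $\operatorname{Var}\Psi(\hat w)\to0$ whenever $|\nabla\Psi(0)|$ and $\sup\|\nabla^2\Psi\|_{\rm op}$ are bounded. This covers $|\hat w|^2$, $|\hat w-b|^2$ and $\hat w_0$, and proves the claims on $|\hat w|^2$ and $|\hat\delta|^2$.

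Likewise $\operatorname{Var}S\to0$. Indeed, deleting observation $i$ changes $S$ by $g^\top\Delta_i+O_{L^2}(1/T)$, where $g=T^{-1}\sum_{j\ne i,\,y_j=1}(0,s_j)$.

**3. The factor $\hat\gamma$ is asymptotically deterministic.** Let observation 1 be a data point. For $g\in[0,C]$, put
$$\Psi_g(w)=\mathbb E_d[g\,U(g,m+a^\top w)],\qquad\Theta(g)=\mathbb E\Psi_g(\hat w^{(1)}).$$
We have $\partial_g(gU)=U/(1+gh)\in(0,1)$. Thus $\Psi_g$ is Lipschitz in $g$, and Step 2 gives $\sup_g|\Psi_g(\hat w^{(1)})-\Theta(g)|=o_P(1)$. Tightness of $m_1+a_1^\top\hat w^{(1)}$ gives $\Theta'\ge c$.

By (10),
$$s_1^\top\hat\delta=s_1^\top\hat\delta^{(1)}+\hat\gamma_1U(\hat\gamma_1,m_1+a_1^\top\hat w^{(1)})+o_{L^1}(1).\tag{11}$$
Averaging over $x_1$ removes the first term on the right. Exchangeability therefore gives
$$\operatorname{Cov}(\hat\gamma,S)=\omega\operatorname{Cov}(\hat\gamma_1,\Theta(\hat\gamma_1))+o(1)\ge c\operatorname{Var}\hat\gamma_1+o(1).$$
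The left side vanishes in the limit by Step 2. Hence $\hat\gamma=\gamma+o_P(1)$.

**4. Gaussian fluctuations.** Let $\mathbb E_i$ denote conditioning on the first $i$ observations. Set
$$D_i=(\mathbb E_i-\mathbb E_{i-1})\tilde\Delta_i,\qquad N_i=\sum_{j\le i}D_j,\qquad Q=\sum_i\mathbb E_{i-1}D_iD_i^\top .$$
Since $(\mathbb E_i-\mathbb E_{i-1})\hat w^{(i)}=0$, orthogonality gives
$$\mathbb E|\hat w-b-N_T|^2\le\sum_i\mathbb E|R_i|^2\to0 .$$
By (7), $\mathbb E_{i-1}(g^\top D_i)^4\le C|g|^4/T^4$ for any $g$ determined by the first $i-1$ observations. Consequently $\|Q\|_{\rm op}\le C/T$. Also $\mathbb E|D_i|^4\le C/T^2$, so the martingale
$$|N_T|^2-\operatorname{tr}Q=\sum_i\big(2N_{i-1}^\top D_i+|D_i|^2-\mathbb E_{i-1}|D_i|^2\big)$$
has variance $O(1/T)$. With Step 2, this gives $\operatorname{tr}Q=\tau^2+o_P(1)$.

Draw a fresh point $x$ from either class. Given $x$, the sum $a^\top N_T$ is a martingale whose summed fourth moments are at most $C|a|^4/T^3=o_P(1)$. Its summed conditional variances equal $a^\top Qa$, which is $\tau^2+o_P(1)$ by (7) applied to $TQ$. By the martingale central limit theorem, applied along subsequences, the conditional law of $a^\top(\hat w-b)$ is within $o_P(1)$ of $\mathcal N(0,\tau^2)$ in bounded-Lipschitz distance.

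We may replace $\hat w$ by $\hat w^{(i)}$, because $a^\top\Delta_i=o_P(1)$. Observation $i$ is itself fresh for $\hat w^{(i)}$. By (10) and Step 3, the conditional law of $(u_i,a_i^\top\hat w)$ given $x_i$ is therefore within $o_P(1)$ of that of $(u,\zeta)$.

**5. The three equations.** Stationarity reads $\lambda\hat w=T^{-1}\sum_iu_ia_i$. The conditional means of $u_i$ and $u$ differ by $o(1)$ in $L^2$, and $\mathbb Eaa^\top\preceq CI$. Taking expectations gives the first equation of (9).

The Sherman–Morrison formula applied to $\operatorname{tr}(H^{-1}H)$ gives
$$\frac{d+1}T=\lambda\hat\gamma+\frac1T\sum_i\frac{h_iq_i}{1+h_iq_i},$$
whose expectation gives the second.

Multiplying stationarity by $\hat w$ gives $\lambda(|b|^2+\tau^2)=\mathbb E[u\zeta]+o(1)$. Expanding $\zeta$ and using (6) and the first two equations gives the third.

The second equation bounds $\gamma$ below. Since $m+\zeta$ is tight, $\|u\|\ge c$, and the third equation then bounds $\tau$ below. Finally, (11) gives $\mathbb ES=\gamma\mathbb E[u\mathbf 1_{y=1}]+o(1)$. ∎

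### A.3 Curvature of the unpenalized loss

**Lemma 2.** *Let $\kappa\le1/2$ and $R>0$. There is $c>0$ such that, with probability tending to one, $\nabla^2L(w)\succeq cI$ for all $|w|\le R$.*

*Proof.* Let $G_2$ consist of $T_2=\lfloor T_d/4\rfloor$ data indices, and let $G_1$ be the remaining indices. Fix a small $\epsilon>0$. Each of the following holds with probability tending to one.

**1. Few points have large arguments.** By symmetrization, contraction and bounded differences,
$$\sup_{|e|\le1}\frac1T\sum_j\min(1,|a_j^\top e|/N)\le C/N+o_P(1).$$
Fix $N\ge1$ so large that, for every unit $e$, at most $\epsilon T$ indices have $|a_j^\top e|>N$, and at most $\epsilon T$ have $|m_j|>N$.

**2. The group $G_1$ controls most directions.** For $B\subset G_1$, put $\Sigma_B=T^{-1}\sum_{G_1\setminus B}a_ja_j^\top$. Let $g=T^{-1}\operatorname{tr}(\Sigma_\emptyset+\epsilon I)^{-1}$. Sherman–Morrison and (7) give
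$$\kappa=\epsilon g+\frac{|G_1|}T\frac g{1+g}+o_P(1).$$
As $|G_1|\ge3T/4$, we obtain $g\le2+o_P(1)$. So $\Sigma_\emptyset$ has at most $5\epsilon T$ eigenvalues below $\epsilon$. For $|B|\le2\epsilon T$, let $V_B$ be spanned by the eigenvectors of $\Sigma_B$ with eigenvalue below $\epsilon$. By interlacing, $\dim V_B\le7\epsilon T$.

**3. The group $G_2$ controls the others.** Paley–Zygmund gives $P_d(|a^\top e|\ge1/2)\ge p>0$ for unit $e$. Choose a 4-Lipschitz function $\chi$ with $\mathbf 1_{|t|\ge1/2}\le\chi(t)\le\mathbf 1_{|t|\ge1/4}$. For a fixed subspace $V$, the expected uniform deviation of the $G_2$-average of $\chi(a_j^\top e)$ over unit $e\in V$ is at most $C\sqrt{\dim V/T_2}$.

If $\dim V\le7\epsilon T$ and $\epsilon$ is small, it follows that every unit $e\in V$ has $|a_j^\top e|\ge1/4$ for at least $pT_2/2$ indices of $G_2$. By bounded differences, the failure probability is at most $e^{-p^2T_2/8}$. Condition on $G_1$ and take a union bound over $|B|\le2\epsilon T$. For small $\epsilon$, the property then holds for all $V_B$ at once.

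**4. Conclusion.** Given $|w|\le R$, discard the indices with $|m_j|>N$ or $|a_j^\top w|>NR$. There are at most $2\epsilon T$ of them; let $B$ be those in $G_1$. On the retained indices, $\ell''\ge\ell''(N+NR)$.

Write a unit vector as $e=e_1+e_2$ with $e_1\in V_B$ and $e_2\perp V_B$. If $|e_2|\ge1/(16N)$, then $e^\top\Sigma_Be\ge\epsilon/(16N)^2$. Otherwise $|e_1|\ge1/2$, and at least $pT_2/2-3\epsilon T\ge cT$ retained indices have $|a_j^\top e|\ge1/8-1/16$. Either case gives the claim. ∎

### A.4 Removing the penalty

Call $\zeta'=a^\top b'+\tau'Z+v'$ *feasible* if $\tau'\ge0$ and $\|v'\|\le\sqrt\kappa\,\tau'$. Equations (6) and (9) give $\mathbb E[uZ]+\sqrt\kappa\|u\|=\lambda\tau+o(1)$. For bounded $(b',\tau')$, and $\zeta'$ feasible up to $o(1)$, Cauchy–Schwarz therefore yields
$$\mathbb E[u\zeta']\le\lambda(b^\top b'+\tau\tau')+o(1),\qquad\mathbb E[u\zeta]=\lambda(|b|^2+\tau^2)+o(1).\tag{12}$$
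An exact solution of (3) satisfies $\mathbb E[u\zeta']\le0=\mathbb E[u\zeta]$ for all feasible $\zeta'$. Constants below do not depend on $\lambda$.

**1. Divergence.** Suppose $\kappa\ge\limsup\kappa_c$, and let $b'$ attain $\kappa_c$. It is bounded by (8), and $\zeta'=(a^\top b'+Z)_+$ is feasible up to $o(1)$, with $\tau'=1$.

Suppose $|b|^2+\tau^2\le R^2$ along a subsequence. Then $\|m+\zeta\|\le C(R)$, while $P(\zeta'\ge1)\ge c$. Thus $\mathbb E[u\zeta']\ge c(R)>0$, contradicting (12) for small $\lambda$. An unpenalized minimizer has norm at least that of the penalized one, so its norm diverges in probability.

The intercept alone cannot cause this. Applying $\ell(t)\ge-t$ to one class, the inequality $L(w)\le L(0)$ gives $|w_0|\le O_P(1)(1+|\delta|)$. This proves (a).

**2. Coercivity.** Now suppose $\kappa<\kappa'<\liminf\kappa_c$. Consider any $\zeta=a^\top b+\tau Z+v$ with $v\ge0$ and $\|v\|\le\sqrt{\kappa'}\tau$. Put $X=(a^\top b+\tau Z)_-$. Since $\|X\|\ge\sqrt{\kappa_c}\,\tau$, we have $\|v\|\le(1-c)\|X\|$, and (8) gives $\|X\|\ge c(|b|+\tau)$. As $\zeta_-=(X-v)_+\le X$,
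$$c\|X\|^2\le\mathbb E[\zeta_-X]\le(\mathbb E\zeta_-)^{1/2}(\mathbb EX^3)^{1/2}.$$
By (7) and $\ell(t)\ge t_-$, we conclude that
$$\mathbb E\ell(m+\zeta)\ge c(|b|+\tau)-C.\tag{13}$$
For the triple of Lemma 1, convexity and (12) give $\mathbb E\ell(m+\zeta)\le\mathbb E\ell(m)+o(1)$. So $\limsup(|b|+\tau)\le C$ uniformly in $\lambda$. In turn $\|\zeta\|\le C$ and $\|u\|\ge c$, and (9) bounds $\gamma$ and $\tau$ above and below. The same bounds hold for any exact solution.

**3. Existence.** Minimize the convex functional $\mathbb E\ell(m+\zeta)$ over feasible triples $(b,\tau,v)$. Replacing $v$ by $|v|$ does not increase it. So (13) and weak compactness provide a minimizer. Put $u=\sigma(-m-\zeta)$ there.

If $\tau=0$, then $u$ is independent of $Z$, and the direction $(0,1,\sqrt\kappa\,u/\|u\|)$ decreases the functional. Hence $\tau>0$. Optimality in $v$ gives $v=\gamma u$ with $\gamma=\sqrt\kappa\,\tau/\|u\|$. Optimality in $b$ gives $\mathbb E[ua]=0$. Rescaling $(\tau,v)$ gives $\mathbb E[u(\tau Z+v)]=0$. With (6), these are the equations (3).

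**4. Uniqueness and conclusion.** Choose $\lambda=\lambda_T\to0$ slowly enough that the conclusions of Lemma 1 and Step 2 persist. Let primes denote an exact solution. Applying (12) to both triples gives
$$\mathbb E[(u-u')(\zeta'-\zeta)]\le o(1).$$
The integrand is nonnegative, and is at least $c(N)(\zeta-\zeta')^2$ where $|m|,|\zeta|,|\zeta'|\le N$. Bounded fourth moments therefore give $\|\zeta-\zeta'\|\to0$.

Now $\mathbb E[\zeta Z]=(1-\kappa)\tau+o(1)$, so $\tau-\tau'\to0$. Next $\gamma=\sqrt\kappa\tau/\|u\|+o(1)$, so $\gamma-\gamma'\to0$. Finally $\|a^\top(b-b')\|\to0$, so $|b-b'|\to0$. The same argument without error terms proves uniqueness of the exact solution.

The penalized estimator lies in a fixed ball with probability tending to one, and $|\nabla L|\le C\lambda$ at that point. By Lemma 2, $L$ has a unique minimizer, within distance $C\lambda$ of it. Lemma 1 then gives the formula for $\mathrm{Err}$. It also gives the formula for $\alpha=TS/d$, because $\mathbb E[yu]=0$ at the exact solution. ∎

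## Appendix B. Minimizing the Squared Error

Put $z=-Z$, and let $v_{\mu,t}(z)$ solve $v+\log v=\mu+tz$. Its derivative in $z$ is $tv/(1+v)$. The first equation of (5) is therefore equivalent to $\mathbb E[vz]=\kappa t$.

**1. Existence.** For each $t$, the first equation has a unique solution $\mu(t)$, which is continuous in $t$. Let $G(t)=\mathbb Ev_{\mu(t),t}^2/t^2$. Jensen's inequality gives $\mathbb Ev\ge\kappa/(1-\kappa)$, so $G(0+)=\infty$.

As $t\to\infty$, $\mu(t)/t$ tends to the Gaussian $\kappa$-quantile $z_\kappa<0$, and $v/t\to(z+z_\kappa)_+$ in $L^2$. Thus
$$G(\infty)=\kappa+z_\kappa\mathbb E(z+z_\kappa)_+<\kappa,$$
and (5) has a solution. Fix one, $(\mu_*,t_*)$, with associated function $v_*$.

**2. The function $v_*$ is a best approximation to a line.** The function $v_*-t_*z$ decreases through zero at a single point $z_*$, and $\mathbb E[v_*(v_*-t_*z)]=0$. Hence
$$\mathbb E\frac{v_*(v_*-t_*z)}{1+v_*}=\mathbb E\Big[\Big(\frac1{1+v_*}-\frac1{1+v_*(z_*)}\Big)v_*(v_*-t_*z)\Big]>0 .$$
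Since $\mathbb E[zv_*/(1+v_*)]>0$, there is $k>t_*$ with $\mathbb E[v_*(v_*-kz)/(1+v_*)]=0$.

For $v=v_{\mu,t_*}$, Gaussian integration by parts gives
$$\frac12\frac{d}{d\mu}\mathbb E(v-kz)^2=\mathbb E\frac{v(v-kz)}{1+v}=\mathbb E\Big[\frac v{(1+v)^3}\big(v(1+v)^2-kt_*\big)\Big].$$
As a function of $\mu+t_*z$, the last integrand changes sign once, from negative to positive. Gaussian location families have monotone likelihood ratios, so the derivative has the sign of $\mu-\mu_*$. Thus $\mu_*$ minimizes $\mathbb E(v_{\mu,t_*}-kz)^2$.

**3. A comparison principle.** Let $v=v(\xi,z)>0$ be smooth in $z$, with $\xi$ independent of $z$. Suppose that, for some $\tau>0$,
$$\partial_zv\le\frac{\tau v}{1+v},\qquad\mathbb E[vz]=\kappa\tau,\qquad\mathbb Ev^2=\kappa\tau^2.\tag{14}$$
We claim that $\tau\ge t_*$.

Otherwise, $\tilde v=(t_*/\tau)v$ satisfies $\partial_z(\tilde v+\log\tilde v)<t_*$ and $\mathbb E(\tilde v-kz)^2=\mathbb E(v_*-kz)^2$. Fix $\xi$. Since $\partial_z\tilde v<t_*<k$, the graph of $\tilde v$ meets the line $kz$ at exactly one point $z_0$. Choose $\mu$ so that $v_{\mu,t_*}$ passes through that point. Then
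$$\tilde v<v_{\mu,t_*}<kz\quad(z>z_0),\qquad\tilde v>v_{\mu,t_*}>kz\quad(z<z_0).$$
By Step 2, $\mathbb E_z(\tilde v-kz)^2>\mathbb E(v_*-kz)^2$ for every $\xi$. This is a contradiction.

Every solution of (5) satisfies (14), so $t_*$ is unique. For a solution of (3), $v=\gamma u$ also satisfies (14), by (6) and $\gamma h\le v$. Applying Theorem 1 along subsequences on which $\kappa_c$ converges proves Theorem 2(a).

**4. The easy design.** Under (4), in either class, $m=A$ with probability $\sigma(A)$ and $m=-A$ otherwise. Moreover $\mathbb E[a\mid m]=0$. So $\kappa_c=1/2$, and $b=0$ solves the first equation of (3). The other two do not depend on $d$.

Write $\gamma=e^{A+\mu}$, $\tau=t$ and $v=\gamma u$. On $m=A$,
$$v=\frac{e^{\mu+tz-v}}{1+e^{-A+tz-v}},$$
so $v$ increases to $v_{\mu,t}$ as $A\to\infty$. On $m=-A$, an event of probability at most $e^{-A}$, we have $v\le1+|\mu|+2A+t|z|$. Hence $\mathbb Ev$, $\mathbb E[vz]$ and $\mathbb Ev^2$ converge to their values for $v_{\mu,t}$, locally uniformly in $(\mu,t)$.

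By uniqueness, $G-\kappa$ is positive below $t_*$ and negative above it. Consider the box $|t-t_*|\le\eta$, $|\mu-\mu(t)|\le\eta'$, with $\eta'$ small in terms of $\eta$. The limit of $\mathbb E[vz]/t-\kappa$ has strictly opposite signs on the two $\mu$-faces. The limit of $\mathbb Ev^2/t^2-\kappa$ does so on the two $t$-faces. These signs persist for large $A$, and the Poincaré–Miranda theorem gives a common zero in the box. It is the unique solution of (3), which proves Theorem 2(b). The limit of $\alpha$ likewise tends to $\mathbb Ev_*/(2\kappa)$.

**5. Small $\kappa$.** Step 1 gives $t_*^2\ge\kappa/(1-\kappa)^2$. Fix $\eta>0$ and take $t^2\le(1+\eta)\kappa$. The bound $|\log v(z)-\log v(0)|\le t|z|$ shows that $v=v_{\mu(t),t}$ has $\mathbb Ev\sim\kappa$ and $\mathbb Ev^2\sim\kappa^2$. So $G(t)<\kappa$ at $t^2=(1+\eta)\kappa$ when $\kappa$ is small. Hence $t_*^2\sim\kappa$ and $\mathbb Ev_*/(2\kappa)\to1/2$. ∎

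## Appendix C. Minimizing the Calibrated Error

We work with exact solutions of (3). Here constants depend only on $K$, and $o(1)$ refers to $\kappa\to0$, uniformly over all solutions and dimensions.

**1. An identity.** Equations (3) and (6) give $\mathbb E[uZ]=-\sqrt\kappa\|u\|$. We can thus write
$$\frac u{\|u\|}=\sqrt{1-\kappa-\|r\|^2}-\sqrt\kappa\,Z+r,\tag{15}$$
with $r$ orthogonal to $1$ and $Z$. By Theorem 1, $\mathrm{Cal}=\mathcal C+o_P(1)$ as $T\to\infty$, where
$$\mathcal C=4\kappa\frac{\mathbb Eu^2}{(\mathbb Eu)^2}\Big(1+\frac{|b_s|^2}{\tau^2}\Big)=\frac{4\kappa}{1-\kappa-\|r\|^2}\Big(1+\frac{|b_s|^2}{\tau^2}\Big).\tag{16}$$
This proves the lower bound in Theorem 3(a).

**2. The data as noise.** Let $P,Q,H$, as functions of $(t,\gamma,\rho)$, be the expectations of $U$, $U^2$ and $h/(1+\gamma h)$ evaluated at $(\gamma,t+\sqrt\rho Z)$. By the heat equation and Section A.1, each of their derivatives is bounded on $\mathbb R\times[0,1]^2$. With $M=m+a^\top b$ and $\rho=\tau^2$, the last two equations of (3) read
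$$\gamma=\frac\kappa{\mathbb EH(M,\gamma,\rho)},\qquad\rho=\frac{\kappa\,\mathbb EQ(M,\gamma,\rho)}{(\mathbb EH(M,\gamma,\rho))^2}.\tag{17}$$
For $p_n=p_d$ and $\nu=1$, we have $M=0$. The right sides then define an $O(\kappa)$-Lipschitz contraction of $[0,1]^2$. Since $H=Q=1/4$ at the origin, its fixed point has $\gamma_0\sim4\kappa$ and $\tau_0^2\sim4\kappa$.

Because $\sigma''(0)=0$, we have $\partial_t^2U(\gamma_0,0)=O(\kappa)$. So $U(\gamma_0,\tau_0Z)$ is within $O(\kappa^{3/2})$ of an affine function of $Z$ in $L^2$. Thus $\|r\|^2=O(\kappa^3)$, which completes Theorem 3(a).

**3. Any competitor has $M$ close to zero.** To prove (b), we may assume $\mathcal C\le\mathcal C_0(1+\kappa^3)$. Then (16) gives $\|r\|^2+|b_s|^2/\tau^2=O(\kappa^3)$.

Choose a value of $M$ for which $\mathbb E_Zr^2\le\|r\|^2$. Then choose $Z_1\in[-3,-2]$, $Z_2\in[-\frac12,\frac12]$ and $Z_3\in[2,3]$ at which $r=O(\kappa^{3/2})$. Let $\xi_1>\xi_2>\xi_3$ be the corresponding values of $u/\|u\|$. They equal $1+O(\sqrt\kappa)$ and are at least $\sqrt\kappa$ apart. With $f(\xi)=\operatorname{logit}(\|u\|\xi)$, equation (2) becomes
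$$f(\xi_j)=-M-\tau Z_j-\sqrt\kappa\,\tau\xi_j .$$
By (15), the averages of $f'$ over $[\xi_3,\xi_2]$ and $[\xi_2,\xi_1]$ both equal $\tau\kappa^{-1/2}(1+O(\kappa))$. On the other hand,
$$f'(\xi)=\frac1{\xi(1-\|u\|\xi)},\qquad(\log f')'(\xi)=\frac{2\|u\|\xi-1}{\xi(1-\|u\|\xi)}.$$
If $|2\|u\|-1|\ge\kappa^{1/4}$, the last expression has constant sign and modulus at least $\kappa^{1/4}/4$ on both intervals. The two averages would then differ by a factor of at least $1+c\kappa^{3/4}$, which is impossible for small $\kappa$.

Therefore $\|u\|=\frac12+o(1)$. It follows that $f'=2+o(1)$ on these intervals, so $\tau^2\sim4\kappa$ and $\gamma\sim4\kappa$. By (15), $u\to1/2$ in $L^2$, and so $M\to0$ in probability. Set
$$\eta=\mathbb E\tanh^2(M/2),\qquad\mu=\mathbb E\tanh(M/2),\qquad\epsilon=\eta+|b_s|^2 .$$
We have shown that $\epsilon=o(1)$.

**4. The mean $\mu$ is of second order.** We have $\mathbb E[yu]=0$ and $|u-U(\gamma,\tau Z)|\le\min(1,|M|)$. Hence $|\mathbb Ey|\le C\sqrt\eta$, and in particular $\nu=1+o(1)$.

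Put $g=b_s^\top s$ and $F=F^*+b_0+g$, so that $M=yF$. The event $\{|F|\le1,\ |g|\le1\}$ has $P_d$-probability at least $1/2$. Thus $\nu=\mathbb E_de^{-F^*}\ge e^{b_0-2}/2$, and $b_0\le C$.

The density of $x$ is $\omega p_d(1+e^{-F^*})$, which is at most $p_d(1+Ce^g)$ where $|F|\le1$. Since $|b_s|$ is small, (A1) gives
$$\mathbb E\min(1,g^2)\le P(|F|>1)+\mathbb E_d[g^2(1+Ce^g)]\le C\epsilon .$$
As $F^*+b_0=F-g$, it follows that $\operatorname{Var}\tanh(F^*/2)\le C\epsilon$. Finally $\mathbb E[y\mid x]=\tanh(F^*/2)$, so
$$\mathcal D\le C\epsilon,\qquad|\mu|=\big|\mathbb E[\tanh(F^*/2)\tanh(F/2)]\big|\le\sqrt{\mathcal D\eta}\le C\epsilon.\tag{18}$$

**5. Expansion.** Any $\varphi$ with finite $C^2$ norm satisfies
$$|\varphi(t)-\varphi(0)-2\varphi'(0)\tanh(t/2)|\le C\|\varphi\|_{C^2}\tanh^2(t/2).$$
So (18) gives $|\mathbb E\varphi(M)-\varphi(0)|\le C\epsilon\|\varphi\|_{C^2}$. Applied to (17), this shows that $(\gamma,\rho)$ is a fixed point of the contraction of Step 2 up to $O(\kappa\epsilon)$. It is therefore within $O(\kappa\epsilon)$ of $(\gamma_0,\tau_0^2)$.

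In $C^2$ norm, $P(\cdot,\gamma,\rho)$ and $Q(\cdot,\gamma,\rho)$ are within $O(\kappa)$ of $\sigma(-t)=\frac12(1-\tanh\frac t2)$ and of its square. Let $P_0=\frac12+O(\kappa)$ and $Q_0=\frac14+O(\kappa)$ be their values at $(0,\gamma_0,\tau_0^2)$. Then
$$\mathbb Eu=P_0-\frac\mu2+O(\kappa\epsilon),\qquad\mathbb Eu^2=Q_0-\frac\mu2+\frac\eta4+O(\kappa\epsilon).$$
The terms linear in $\mu$ cancel in (16), leaving
$$\log\frac{\mathcal C}{\mathcal C_0}=\eta+\log\Big(1+\frac{|b_s|^2}{\tau^2}\Big)+O(\kappa\epsilon+\epsilon^2)\ \ge\ \frac\epsilon2\ \ge\ c\,\mathcal D$$
for small $\kappa$. This proves Theorem 3(b). ∎

## Appendix D. Limit of the Minimal Budget

It remains to prove the last claim of Theorem 2(c), and Theorem 3(c). Let $\epsilon=\frac12-\kappa\to0$.

For a solution of (3), put $v=\gamma u$. For (5), put $v=v_*$ and $\tau=t_*$. In both cases $\bar v=v/\tau\ge0$ satisfies $\mathbb E\bar v^2=-\mathbb E[\bar vZ]=\kappa$. With $r=\bar v-Z_-$, expanding the square gives
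$$\epsilon=\mathbb Er^2+2\,\mathbb E[\bar vZ_+].\tag{19}$$
Thus $\bar v\to Z_-$ in $L^2$. By (16), the calibrated error is at least $4\kappa^2/(\mathbb EZ_-+\mathbb Er)^2$, which tends to $2\pi$. Equality holds when $b=0$.

We compare $\mathbb Er$ for the two designs. In both, put $\zeta=\tau Z+v$. Then $\mathbb E[\bar v\zeta]=0$, and $r=\zeta/\tau$ on $\{Z<0\}$.

**1. The data as noise.** Put $k=\gamma/\tau$. Since $\bar v\le k$ and $\bar v\to Z_-$, we have $k\to\infty$. The relation $\zeta=\log(k/\bar v-1)$ shows that $\zeta/\log k\to1$ in probability on $\{Z<0\}$. Also, $\zeta<0$ forces $k/2<\bar v<-Z$. By Cauchy–Schwarz and (19),
$$c\log k\le\mathbb E[\bar v\zeta_+]=\mathbb E[\bar v\zeta_-]\le\|Z\mathbf 1_{Z<-k/2}\|\,\tau_0\sqrt\epsilon .$$
Hence $\log k=o(\tau_0\sqrt\epsilon)$, and in particular $\tau_0^2\epsilon\to\infty$.

It also follows that $r/\sqrt\epsilon\to0$ in probability on $\{Z<0\}$. The same holds on $\{Z>0\}$, by the second term of (19). As $r/\sqrt\epsilon$ is bounded in $L^2$, we get $\mathbb Er=o(\sqrt\epsilon)$.

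**2. The limit of easy designs.** Here $\zeta=\mu'-\log\bar v$, where $\mu'=\mu_*-\log t_*$. The identity $\mathbb E[\bar v\zeta]=0$ gives
$$\mu'\to\mu_\infty=\frac{\mathbb E[|Z|\log|Z|]}{\mathbb E|Z|}.$$
On $\{Z<0\}$, $\zeta$ has the sign of $\bar v-|Z|$, so $|\zeta|\le|\mu'-\log|Z||$. On that event, $\zeta$ therefore converges in $L^2$ to $\zeta_\infty=\mu_\infty-\log|Z|$. This limit has positive mean, because $|Z|$ and $\log|Z|$ are positively correlated.

Equation (19) reads
$$t_*^2\epsilon=\mathbb E[\zeta^2;Z<0]+\mathbb E[2t_*Zv+v^2;Z>0].$$
So $t_*\to\infty$ and $\mu_*=\log t_*+O(1)$. On $\{Z>0\}$ we have $v\le\min(\mu_*,e^{\mu_*-t_*Z})$, so the last term is $O(\mu_*^3/t_*)\to0$. Thus $t_*^2\epsilon$ has a finite positive limit, and Step 1 gives $\tau_0^2/t_*^2\to\infty$.

Finally, $\mathbb Er\ge\mathbb E[\zeta;Z<0]/t_*\ge c\sqrt\epsilon$. For small $\epsilon$, this exceeds the value found in Step 1. By Step 4 of Appendix B, the easy design with $A$ large has strictly smaller calibrated error than the data distribution. ∎
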